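# Unsupervised Translation with Lossy Translators, Arbitrary Frequencies and Partial Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Gruber, Kalai and Paradise bounded the error of unsupervised translation in two random models of language. Their theorems require one-to-one translators, a uniform source language, independent randomness, and a perfect translator among the candidates. We remove all four requirements in a model that contains both of theirs. When a perfect translator is available, the error is $O(\tau_{[k]}+k/m)$. Here $m$ is the number of samples, $\tau_{[k]}$ is the probability of the $k$ most frequent meanings, and $k$ is the description length of a translator divided by a measure of common ground. Outside one corner of the parameter range, this rate is optimal for every frequency profile. We also show how to approach the best candidate when most of the source language cannot be translated at all.

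## 1 Introduction

Without parallel data, a learner can judge a translator only by whether its outputs make sense. Goldwasser, Gruber, Kalai and Paradise [GGKP] showed that this can suffice if the source language shares some randomness with a prior over translations. They analyzed the maximum-likelihood estimator (MLE) in a *knowledge graph* model and a *common nonsense* model (their Theorems 3.2 and 3.4). They left open the analysis of lossy translation, non-uniform languages and partially overlapping languages (their Appendices G and I.1). This paper treats all three.

**Challenges.** The first challenge is *collapse*. If different texts may receive the same translation, then translating everything as *Hello* is perfectly plausible. Plausibility alone no longer identifies a good translator.

The second is *frequency*. A text that occurs a million times still tests the prior in only one place. Frequent texts therefore contribute much to the error and little to the evidence.

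The third is *misspecification*. If some meanings cannot be expressed in the target language, then every candidate makes mistakes, and the learner must not discard the best one because of them.

### 1.1 Framework and results

Each source text $x$ has a meaning $f_\star(x)$. Meanings are nonsense at rate $q=1-p$, and speakers avoid nonsense. The prior's judgment of which meanings make sense has correlation $\alpha$ with theirs. These parameters enter the bounds through
$$K:=\frac{p+\alpha q}{\alpha^2q}.$$
The learner sees the prior and $m$ source texts, and chooses from a finite family $\Theta$ of arbitrary functions. Let $\mathrm{opt}$ be the least error in the family.

**Theorem 1.1** (Theorems 3.3 and 3.4, simplified). *Let $k=\lceil K\ln(2|\Theta|)\rceil$. There is a learner that, for any text frequencies, achieves*
$$\mathrm{err}(\hat f)=O\left(\mathrm{opt}+\tau_{[k]}+\frac km\right)$$
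*with probability $0.99$. If $\alpha q\le0.99$, the last two terms are optimal up to a constant for every frequency profile, in the worst case over families of a given size.*

The learner compares translators in pairs. A translator $g$ *refutes* $f$ if, on the texts where they disagree, $g$ produces more distinct plausible translations than chance would explain. Repeated outputs count once, which deals with collapse and frequency. The learner returns the translator that is refuted last, which deals with misspecification.

A multiple of $\mathrm{opt}$ is uninformative when the languages overlap only a little. A second learner covers that case.

**Theorem 1.2** (Theorem 3.5, simplified). *For every $j$ dividing $m$, there is a learner whose expected error exceeds that of the best fixed translator by at most*
$$\mathbb E\,\tau_{[j]}+6\sqrt{K\ln(e|\Theta|)/j}.$$

**Comparison to earlier bounds.** For common nonsense, $K=1/q$. The bound of [GGKP] is then the uniform, lossless case of Theorem 1.1 with $\mathrm{opt}=0$. For knowledge graphs, their $m^{-1/2}$ term improves to $m^{-1}$. Section 3.3 gives the details.

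**Contributions.** To our knowledge, these are the first error bounds in this framework for lossy translators or for partial overlap, and the first tight rates for non-uniform languages. Theorem 3.3 also allows dependent nonsense. As in [GGKP], the results are information-theoretic.

**Organization.** Section 2 fixes notation, Section 3 states the results, and Section 4 discusses them. Appendices A–C contain the proofs. Appendices D and E cover related and future work.

## 2 The General Framework

**Texts and meanings.** Let $\mathcal X$ and $\mathcal Y$ be finite sets. The unknown *ground truth* is any function $f_\star:\mathcal X\to\mathcal Y$. A set $P\subseteq\mathcal Y$ consists of the meanings that the target language can express. An unknown *base distribution* $w$ on $\mathcal X$ gives the text frequencies before nonsense is removed.

**Translators.** The family $\Theta$ is a known set of functions $\mathcal X\to\mathcal Y$. A translator is *lossless* if it is injective, and *admissible* if it maps $\mathrm{supp}(w)$ into $P$. We assume that some member of $\Theta$ is admissible. We do not assume $f_\star\in\Theta$.

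**Error.** For a source language $\mu$ on $\mathcal X$, put
$$\mathrm{err}(f):=\Pr_{x\sim\mu}[f(x)\ne f_\star(x)],\qquad \mathrm{opt}:=\min_{g\in\Theta\text{ admissible}}\mathrm{err}(g).$$

**Frequent meanings.** Let $\tau$ be the law of $f_\star(x)$ for $x\sim\mu$, and let $\tau_{[k]}:=\max_{|A|\le k}\tau(A)$. For positive integers $c$ we have $\tau_{[ck]}\le c\,\tau_{[k]}$.

## 3 A Model of Language and Its Translatability

**Definition 3.1** (Common ground model). Fix $w,f_\star,P,\Theta$ and parameters $p=1-q\in(0,1)$, $\alpha\in(0,1]$ and $\kappa\in[1,1/q]$.

1. A set $S\subseteq\mathcal Y$ of *sensible* meanings, with indicators $S_y$, is drawn from any law satisfying
$$q\le\Pr[\,y\notin S\mid S\setminus\{y\}\,]\le\kappa q\quad\text{for all }y.$$
2. Given $S$, independent bits $Z_y$ are drawn with means $p+\alpha(S_y-p)$. The *plausible* set is $Q:=\{y\in P:Z_y=1\}$.
3. The language $\mu$ is $w$ conditioned on $f_\star(x)\in S$. The learner receives $Q$ and iid texts $x_1,\dots,x_m\sim\mu$.

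If no text survives, the language and the sample are empty, and we set $\mathrm{err}=0$ and $\tau=0$.

The case $\kappa=1$ is independent nonsense, as assumed in the introduction. At $\kappa=1/q$, the upper constraint in item 1 is vacuous. Write $p_1:=p+\alpha q$. Since $\alpha\le p_1$,
$$K\ge\frac1{\alpha q}\ge\frac1q\ge\kappa.\tag{1}$$

### 3.1 Lossy translators and arbitrary frequencies

**Definition 3.2** (The learner LAST). The inputs are $p$, a level $L\ge1$, and a finite set $\mathcal K$ of positive integers. Put $\sigma_k:=\sqrt{pqkL}+L$.

For $f,g\in\Theta$, the list $\Lambda(f,g)$ records the distinct values $g(x_i)$ over those $i$ with $g(x_i)\ne f(x_i)$, in order of first appearance. We say that $f$ is *refuted by time $n$* if, for some $g\in\Theta$ and $k\in\mathcal K$, this list has at least $k$ entries after reading $x_1,\dots,x_n$, and more than $pk+7\sigma_k$ of its first $k$ entries lie in $Q$.

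LAST outputs a translator that is never refuted if there is one, and otherwise one that is refuted last.

**Theorem 3.3** (Translatability). *Let $\delta\in(0,1)$ and $L=\ln(6|\Theta|^2|\mathcal K|/\delta)$. Suppose that $\mathcal K$ contains some $k\in[500KL,1000KL]$. With probability at least $1-\delta$, the output of LAST satisfies*
$$\mathrm{err}(\hat f)\le\tau_{[2k]}+\frac{4k}m+C\kappa\cdot\mathrm{opt},$$
*where $C$ is an absolute constant.*

If $\alpha$ is known, take $\mathcal K=\{\lceil500KL\rceil\}$. Otherwise take all powers of two up to $m$, which adds about $\ln\ln m$ to $L$. If no such power is large enough, the bound is trivial. When $\mathrm{opt}=0$, the bound does not depend on $\kappa$.

**Theorem 3.4** (Lower bound for every profile). *There is an absolute constant $c>0$ with the following property. Let $\kappa=1$ and $\alpha q\le0.99$. Fix a probability vector $w_1\ge\dots\ge w_N>0$ and integers $m,b\ge1$, and put $k=\lceil Kb\rceil$.*

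*There are sets $\mathcal X$ and $\mathcal Y=P$, and a family $\Theta$ of at most $2^b$ lossless translators, such that the following holds. For every learner, even one that outputs arbitrary functions, there are $f_\star\in\Theta$ and a base distribution with nonzero masses $w_1,\dots,w_N$ for which*
$$\Pr\Big[\mathrm{err}(\hat f)\ge c\max\big(\tau_{[k]},\min(1,k/m)\big)\ \Big|\ \text{the language is nonempty}\Big]\ge c.$$

**Zipfian languages.** Fix $p$, take $\kappa=1$, and give the $i$th of $N$ meanings base weight proportional to $i^{-s}$, where $0\le s\le1$. By Chebyshev's inequality, the surviving base mass tends to $p$ as $N\to\infty$. With probability arbitrarily close to one, the $i$th survivor has rank $O(i)$ for all $i$. For $k\le\min(m,N)$, the optimal rate with $\mathrm{opt}=0$ is therefore
$$\Big(\frac kN\Big)^{1-s}+\frac km\quad(s<1),\qquad\qquad\frac{\ln(2k)}{\ln N}+\frac km\quad(s=1).$$

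### 3.2 Partially overlapping languages

For an integer $h\in[1,m]$, the learner $\mathrm{CLIP}_h$ maximizes
$$\mathrm{score}(g):=\sum_y\min\Big(1,\frac{|\{i:g(x_i)=y\}|}h\Big)\,(\mathbf 1_{y\in Q}-p).$$

**Theorem 3.5** (Translatability under partial overlap). *Let $\kappa=1$ and $j=m/h$. For every fixed admissible $g^\circ\in\Theta$, the output of $\mathrm{CLIP}_h$ satisfies*
$$\mathbb E\,\mathrm{err}(\hat f)\le\mathbb E\,\mathrm{err}(g^\circ)+\mathbb E\,\tau_{[\lceil j\rceil]}+6\sqrt{\frac{K\ln(e|\Theta|)}j}.$$

Fix $p,\alpha$ and $|\Theta|$. If the base distribution has at least $N$ equally likely meanings and $m\ge N$, then $j\asymp N^{2/3}$ gives excess error $O(N^{-1/3})$. This exponent is optimal.

**Proposition 3.6.** *Let $p=1/2$ and $\alpha=\kappa=1$. For arbitrarily large $N$ there is a family of two admissible translators with the following property. Every learner that chooses between them, even if given $\mu$, has*
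$$\mathbb E\,\mathrm{err}(\hat f)\ge\min_{g\in\Theta}\mathbb E\,\mathrm{err}(g)+\Omega(N^{-1/3})$$
*on some instance with injective $f_\star$ and with $w$ uniform on at least $N$ texts.*

### 3.3 Knowledge graphs and common nonsense

Both learners above use $p$, whereas MLE uses no parameters. In the lossless, realizable setting of [GGKP], we need none either.

**Theorem 3.7** (A parameter-free learner). *Suppose that all translators are lossless and that $f_\star\in\Theta$ is admissible. Let $\hat f$ maximize $|f(\{x_1,\dots,x_m\})\cap Q|$, and put $k=\lceil500K\ln(6|\Theta|/\delta)\rceil$. With probability at least $1-\delta$,*
$$\mathrm{err}(\hat f)\le\tau_{[8k]}+16k/m.$$

Suppose also that $\kappa=1$ and $w$ is uniform on $N$ texts. At least $pN/2$ texts survive, except with probability $e^{-pN/8}$. Hence, with probability $1-\delta$,
$$\mathrm{err}(\hat f)=O\left(\frac{K\ln(6|\Theta|/\delta)}{\min(m,pN)}\right).\tag{2}$$
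(The bound is trivial if $pN<8\ln(2/\delta)$.)

**Common nonsense.** Take $\alpha=1$, let $q\le1/2$ be the nonsense rate, and let $w$ be uniform on $f_\star^{-1}(T)$ for a set $T\subseteq P$. Then $Q$ is the support of the prior, and (2) is Theorem 3.4 of [GGKP] up to a constant.

**Knowledge graphs.** Take $\mathcal X=[r]^2$, $\mathcal Y=P=[n]^2$, uniform $w$, and the translators induced by injections $[r]\to[n]$. The pairs $(S_y,Z_y)$ have the joint law of the two edge indicators in [GGKP], and $Q$ is the target graph. With $\ell=\ln(6n^r/\delta)$, their Theorem 3.2 and (2) give, respectively,
$$O\left(\frac{\ell}{\alpha^2pq^2r^2}+\frac1{\alpha q}\sqrt{\frac\ell m}\right)\qquad\text{and}\qquad O\left(\frac{(p+\alpha q)\,\ell}{\alpha^2q\,\min(pr^2,m)}\right).$$
The first term gains a factor $(p+\alpha q)q$, and the second is replaced by at most its square. Theorem 3.3 also covers non-injective node maps (synonyms), weighted edges and relations of any arity, still with $|\Theta|\le n^r$.

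## 4 Discussion

The bound has one term for each source of error. The family may be inadequate, the sample may be small, and about $k$ meanings may be mistranslated without the prior noticing. In the worst case those are the $k$ most frequent meanings. The language complexity that helps translation is therefore measured by how small $\tau_{[k]}$ is.

**Why the learner must change.** MLE can fail even for two lossless translators. Give them disjoint images, and let $p=1/2$ and $\alpha\le1/4$. Put base weight $2\alpha$ on one text and spread the rest thinly. With probability $(1-\alpha)/8$, the heavy text survives and only its wrong translation is plausible. This outweighs the truth's advantage on all other texts, which is at most about $\alpha/2$. For large $m$, MLE then has error $1$, while the bound of Theorem 3.7 is $O(\alpha)$.

## A Concentration for Lists of Translations

### A.1 Proof overview

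The set $S$ determines both which texts are observed and which translations make sense. For lossless translators, [GGKP] break this dependence by three-colouring the cycles of a permutation. With lossy translators there is no permutation, and removing one meaning can change an entire list.

We instead charge each list entry to one meaning. A single deletion may have a large effect, but the effects of all deletions have a small sum. This suffices for an argument in the style of [C].

Throughout, we generate the sample by rejection. Draw an infinite iid sequence of *proposals* $\tilde x\sim w$, independently of $(S,Z)$, and keep the first $m$ whose meanings lie in $S$. For $A\subseteq\mathcal Y$, write
$$\mathrm{ex}_S(A):=\sum_{y\in A}(S_y-p),\qquad\mathrm{ex}_Z(A):=\sum_{y\in A}(Z_y-p).$$

### A.2 The lemmas

**Lemma A.1** (Deletion). *Let $G$ and $u_y\ge0$, for $y\in\mathcal Y$, be real functions of $S$ with $u_y(S\cup\{y\})\le u_y(S\setminus\{y\})$. For $\lambda\ge0$,*
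$$\mathbb E\Big[e^{\lambda G}\sum_yu_y(S_y-p)\Big]\le q\lambda\,\mathbb E\Big[e^{\lambda G}\sum_{y\in S}u_y\big(G(S)-G(S\setminus\{y\})\big)\Big].$$

*Proof.* Fix $y$ and condition on $S\setminus\{y\}$. Let $\pi\le p$ be the conditional probability that $y\in S$, and let superscripts indicate the value of $S_y$. Since $(1-\pi)p\ge\pi q$ and $u_y^0\ge u_y^1$,
$$\pi q\,u_y^1e^{\lambda G^1}-(1-\pi)p\,u_y^0e^{\lambda G^0}\le\pi q\,u_y^1\big(e^{\lambda G^1}-e^{\lambda G^0}\big)\le q\lambda\,\pi u_y^1(G^1-G^0)e^{\lambda G^1}.$$
Take expectations and sum over $y$. ∎

Consider a fixed sequence of arcs $a_i\to b_i$ in $\mathcal Y$, with $a_i\ne b_i$. An arc is *live* if its tail $a_i$ lies in $S$. Let $A_k(S)$ be the set of the first $k$ distinct heads of live arcs, or all of them if there are fewer.

**Lemma A.2** (Main lemma). *For $t>0$, each of the following holds with probability at least $1-e^{-t}$:*

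(a) $|A_k(S)\cap S|\le pk+2\sqrt{pqkt}+2t$;

(b) $|A_k(S)\setminus S|\le7\kappa qk+4t$.

*Proof.* For $y\in A_k(S)$, let $s(y)\ne y$ be the tail of the first live arc into $y$. Shrinking $S$ can only remove heads that precede this arc, so
$$s(y)\in S'\subseteq S\quad\Longrightarrow\quad y\in A_k(S').\tag{3}$$

(a) Put $u_y=\mathbf 1_{y\in A_k(S)}$ and $G=|A_k(S)\cap S|$. By (3), Lemma A.1 applies. Also by (3), for $y\in A_k(S)\cap S$,
$$G(S)-G(S\setminus\{y\})\le1+|\{z\in A_k(S)\cap S:s(z)=y\}|.$$
The right sides sum to at most $2G$. Since $\sum_yu_y(S_y-p)\ge G-pk$, we obtain
$$\mathbb E[(G-pk)e^{\lambda G}]\le2q\lambda\,\mathbb E[Ge^{\lambda G}].$$
Thus $\psi(\lambda)=\ln\mathbb Ee^{\lambda G}$ satisfies $\psi'(\lambda)\le pk/(1-2q\lambda)$ for $0\le\lambda<1/(2q)$. Integrating gives
$$\psi(\lambda)-pk\lambda\le\frac{pqk\lambda^2}{1-2q\lambda}.$$
A variable whose log-moment generating function is at most $v\lambda^2/(2(1-c\lambda))$ on $[0,1/c)$ exceeds $\sqrt{2vt}+ct$ with probability at most $e^{-t}$ [BLM, §2.4]. Take $v=2pqk$ and $c=2q$.

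(b) Let $U$ be an independent uniformly random subset of $\mathcal Y$, and put $H=|A_k(S\cap U)\setminus(U\cup S)|$. By (3), an element $y\in A_k(S)\setminus S$ is counted in $H$ whenever $s(y)\in U$ and $y\notin U$. So $\mathbb E[H\mid S]\ge|A_k(S)\setminus S|/4$.

Given $U$ and $S\cap U$, the set $A_k(S\cap U)\setminus U$ is fixed. Reveal its at most $k$ bits $S_y$ one at a time. Each is zero with conditional probability at most $\kappa q$. By Jensen's inequality,
$$\mathbb Ee^{|A_k(S)\setminus S|/4}\le\mathbb Ee^H\le e^{(e-1)\kappa qk}.$$
Markov's inequality finishes the proof, since $4(e-1)<7$. ∎

**Lemma A.3** (Noise). *Let $A$ be determined by $S$ and the proposals. With probability at least $1-2e^{-L}$,*
$$|\mathrm{ex}_Z(A)-\alpha\,\mathrm{ex}_S(A)|\le\tfrac\alpha2|\mathrm{ex}_S(A)|+2\sigma_{|A|}.$$

*Proof.* Condition on $S$ and the proposals, and put $W=\mathrm{ex}_S(A)$. Then $\mathrm{ex}_Z(A)$ is a sum of independent terms with total mean $\alpha W$. The function $t(1-t)$ is concave and 1-Lipschitz on $[0,1]$, so the variance is $V\le pq|A|+\alpha|W|$. Bernstein's inequality bounds the deviation by $\sqrt{2VL}+2L/3$ with the stated probability. Now use $\sqrt{2\alpha|W|L}\le\alpha|W|/2+L$. ∎

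**Lemma A.4** (Coverage). *Condition on $S$, and let $s,n$ be positive integers. If $\mathrm{err}(f)\ge\tau_{[s]}+2s/n$, then with probability at least $1-e^{-s/4}$, the texts among $x_1,\dots,x_n$ that $f$ mistranslates have at least $s$ distinct meanings.*

*Proof.* Until $s$ such meanings have appeared, each sample supplies a new one with probability at least $\mathrm{err}(f)-\tau_{[s]}\ge2s/n$. By a Chernoff bound, $\Pr[\mathrm{Bin}(n,2s/n)<s]\le e^{-s/4}$. ∎

Finally, $K\ge p/(\alpha^2q)$ and (1) give
$$j\ge cKL\quad\Longrightarrow\quad\sigma_j\le(c^{-1/2}+c^{-1})\,\alpha qj.\tag{4}$$
The coefficient is below $0.047$ for $c=500$, and below $0.017$ for $c=4000$.

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 3.3

Let $f^\circ$ attain $\mathrm{opt}$. It is a function of $S$. Put $\beta=KL/\kappa$ and $d=\lfloor\beta\rfloor$, so that $\beta\ge L$ by (1). The conclusion is trivial when the language is empty or $\mathrm{opt}>1/8$. Otherwise put
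$$n=\min\big(m,\lfloor\beta/(8\,\mathrm{opt})\rfloor\big)\ge1,$$
with $n=m$ if $\mathrm{opt}=0$. Consider the following events.

1. For all $f,g\in\Theta$ and $j\in\mathcal K$ with $j>d$, Lemma A.2(a) holds with length $j-d$ and $t=L$, for the arcs $f_\star(\tilde x)\to g(\tilde x)$ of the proposals with $f(\tilde x)=f_\star(\tilde x)\ne g(\tilde x)$.
2. For all $f\in\Theta$, Lemma A.2(b) holds with length $d$ and $t=L$, for the arcs $f_\star(\tilde x)\to f(\tilde x)$ of the proposals that $f$ mistranslates.
3. For all $f,g\in\Theta$ and $j\in\mathcal K$, Lemma A.3 holds for the first $j$ entries of $\Lambda(f,g)$, if they exist.
4. $f^\circ$ makes at most $d$ mistakes on $x_1,\dots,x_n$.
5. For all $f\in\Theta$, the implication in Lemma A.4 holds with $s=2k$.

Given $S$, the number of mistakes in event 4 is binomial with mean at most $\beta/8$. It exceeds $\beta$ with probability at most $(e/8)^\beta\le e^{-L}$. The total failure probability of the five events is thus at most $6|\Theta|^2|\mathcal K|e^{-L}=\delta$. Assume that they all hold.

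**Step 1: $f^\circ$ is not refuted by time $n$.** Let $j\in\mathcal K$, and suppose that the first $j$ entries of $\Lambda(f^\circ,g)$ have appeared by time $n$. Call this set $A$.

If $j\le d$, then $\mathrm{ex}_S(A)\le qj$. If $j>d$, consider the moment at which the $j$th entry appears. By event 4, the samples that $f^\circ$ translates correctly have by then supplied at least $j-d$ distinct entries. So $A$ contains the set $A_{j-d}(S)$ of event 1, and that set has exactly $j-d$ elements. In both cases,
$$\mathrm{ex}_S(A)\le q\min(d,j)+2\sigma_j.$$
Since $d\le KL=pL/(\alpha^2q)+L/\alpha$,
$$\alpha q\min(d,j)\le\alpha q\sqrt{\frac{pL}{\alpha^2q}\,j}+qL\le\sigma_j.$$
Hence $\alpha\,\mathrm{ex}_S(A)\le3\sigma_j$. By event 3, $|A\cap Q|-pj\le\mathrm{ex}_Z(A)\le6.5\,\sigma_j$, so there is no refutation.

**Step 2: every $f$ with $\mathrm{err}(f)\ge\tau_{[2k]}+4k/n$ is refuted by time $n$.** By event 5, the mistakes of $f$ up to time $n$ have at least $2k$ distinct meanings. Discard the at most $d\le k$ samples on which $f^\circ$ errs. The remaining ones give $\Lambda(f,f^\circ)$ at least $k$ entries. Let $A$ be the first $k$ entries of this list.

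An entry outside $S$ must come from a mistake of $f^\circ$, so it lies in the set $A_d(S)$ of event 2. By (1),
$$|A\setminus S|\le7\kappa qd+4L\le11qKL\le0.022\,qk.$$
Thus $\mathrm{ex}_S(A)\ge0.978\,qk$. Admissibility gives $A\subseteq P$. By event 3 and (4),
$$|A\cap Q|-pk=\mathrm{ex}_Z(A)\ge0.489\,\alpha qk-2\sigma_k>7\sigma_k.$$

**Conclusion.** By Step 1, the output is not refuted by time $n$. By Step 2, its error is below $\tau_{[2k]}+4k/n$. Finally,
$$\frac{4k}n\le\frac{4k}m+\frac{64k}\beta\,\mathrm{opt}\le\frac{4k}m+64000\,\kappa\cdot\mathrm{opt}.\qquad∎$$

### B.2 Proof of Theorem 3.5

Put $\ell=\ln(e|\Theta|)$. We may assume $j\ge K\ell$, since otherwise the bound exceeds one. Let $\mathrm{acc}=1-\mathrm{err}$, except that $\mathrm{acc}=0$ for an empty language.

Fix $g\in\Theta$. Let $v_y$ be the weight of $y$ in $\mathrm{score}(g)$. Let $u_y$ be the same weight computed only from the samples that $g$ mistranslates, and let $R_g$ be the number of correctly translated samples. Put
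$$W=\sum_yv_y(S_y-p),\qquad F=\sum_yu_y(S_y-p).$$
We have $\sum_yu_y\le\sum_yv_y\le j$. Since $v_y\ne u_y$ implies $y\in S$,
$$W=F+q\sum_y(v_y-u_y)\le F+qR_g/h.\tag{5}$$

**Step 1: no score is much too high.** Condition on the proposals. Deleting $y$ from $S$ removes the $n_y$ samples with meaning $y$ and appends at most $n_y$ others. None of the removed samples contributes to $u_y$, so Lemma A.1 applies.

Each removed sample contributes at most $q/h$ to $F(S)-F(S\setminus\{y\})$, and each appended sample at most $p/h$. Changing $S_y$ itself contributes at most $1$. Therefore
$$\sum_{y\in S}u_y\big(F(S)-F(S\setminus\{y\})\big)\le\sum_{y\in S}u_y(1+n_y/h)\le2j.$$
Lemma A.1 with $G=F$, followed by integration, gives $\mathbb Ee^{\lambda F}\le e^{qj\lambda^2}$ for all $\lambda\ge0$.

Next, $\mathrm{Var}(Z_y\mid S)\le p_1q+\alpha p(1-S_y)$. Using $\alpha\le p_1$,
$$\sum_yv_y\mathrm{Var}(Z_y\mid S)\le2p_1qj-\alpha pW.$$
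Let $\lambda\in[0,1]$. Since $e^x\le1+x+x^2$ for $x\le1$, and $\mathbf 1_{y\in Q}\le Z_y$,
$$\mathbb E\big[e^{\lambda\,\mathrm{score}(g)}\mid S,\text{proposals}\big]\le\exp\big(\lambda\alpha(1-\lambda p)W+2\lambda^2p_1qj\big).$$
Combining this with (5), the bound on $F$, and $\alpha^2\le p_1$ gives
$$\mathbb E\exp\big(\lambda(\mathrm{score}(g)-\alpha qR_g/h)\big)\le e^{3\lambda^2p_1qj}.$$
Take $\lambda=\sqrt{\ell/(p_1qj)}\le\alpha/p_1\le1$. Summing over $g$ and applying Jensen's inequality,
$$\mathbb E\max_g\big(\mathrm{score}(g)-\alpha qR_g/h\big)\le4\sqrt{p_1qj\ell}.$$
Hoeffding's lemma, applied given $S$, likewise yields $\mathbb E\max_g(R_g/m-\mathrm{acc}(g))\le\sqrt{\ell/(2m)}$. Hence
$$\frac{\mathbb E\,\mathrm{score}(\hat f)}{\alpha qj}\le\mathbb E\,\mathrm{acc}(\hat f)+5\sqrt{K\ell/j}.\tag{6}$$

**Step 2: the score of $g^\circ$ is high on average.** Take $g=g^\circ$. Admissibility gives $\mathbb E\,\mathrm{score}(g)=\alpha\,\mathbb EW$. By independence of the bits of $S$,
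$$\mathbb EF=pq\sum_y\mathbb E\big[u_y(S\cup\{y\})-u_y(S\setminus\{y\})\big].$$
Condition on $S\setminus\{y\}$, and let $t_y$ be the value of $\tau(y)$ when $y\in S$. If the language for $S\setminus\{y\}$ is empty, both values of $u_y$ vanish. Otherwise a sample for $S\cup\{y\}$ can be obtained from one for $S\setminus\{y\}$ by replacing each text, with probability $t_y$, by a random text with meaning $y$. Each of the at most $h$ samples counted in $u_y$ is retained with probability $1-t_y$. So the expected decrease in $u_y$ is at most $t_y$, and
$$\mathbb EF\ge-q\sum_yp\,\mathbb Et_y=-q\sum_y\mathbb E\,\tau(y)\ge-q.$$

The quantity $h\sum_y(v_y-u_y)$ is at least $R_g$ minus the number of correct samples that share their translation with at least $h$ other samples. Given $S$, Markov's inequality bounds the expectation of this number by
$$m\sum_y\tau(y)\min\big(1,j\mu(g^{-1}(y))\big)\le m\,\tau_{[\lceil j\rceil]}.$$
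The last inequality holds because the minima lie in $[0,1]$ and sum to at most $j$. By (5),
$$\frac{\mathbb E\,\mathrm{score}(g^\circ)}{\alpha qj}\ge\mathbb E\,\mathrm{acc}(g^\circ)-\mathbb E\,\tau_{[\lceil j\rceil]}-\frac1j.$$
Compare this with (6), using $\mathrm{score}(\hat f)\ge\mathrm{score}(g^\circ)$ and $1/j\le\sqrt{K\ell/j}$. ∎

### B.3 Proof of Theorem 3.7

Put $L=\ln(6|\Theta|/\delta)$ and fix $g\in\Theta$. Use the arcs $f_\star(\tilde x)\to g(\tilde x)$ of the proposals that $g$ mistranslates. For each integer $i\ge8$, apply Lemma A.2(a) with length $ik$ and $t=iL$. By (4), except with total probability $e^{-L}$,
$$|A_{ik}(S)\cap S|-pik\le2i\sigma_k\le qik/8\qquad\text{for all }i\ge8.$$

Let $D$ be the set of distinct sample texts that $g$ mistranslates, and suppose that $j=|D|\ge8k$. By injectivity, $g(D)=A_j(S)$ and $|g(D)|=|f_\star(D)|=j$. Taking $i=\lfloor j/k\rfloor$ gives
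$$\mathrm{ex}_S(g(D))\le qj/8+qk\le qj/4,\qquad\mathrm{ex}_S(f_\star(D))=qj.$$
Apply Lemma A.3 to both sets. Except with probability $4e^{-L}$, it gives, with (4),
$$|f_\star(D)\cap Q|-|g(D)\cap Q|\ge\tfrac12\alpha qj-\tfrac38\alpha qj-4\sigma_j>0.$$
The left side is the difference between the objective values of $f_\star$ and $g$, so $g$ is not output.

By Lemma A.4, $\mathrm{err}(g)\ge\tau_{[8k]}+16k/m$ implies $|D|\ge8k$, except with probability $e^{-L}$. A union bound over $g$ completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.4

We use Assouad's method [T] with randomly chosen blocks.

**The family.** Let $R$ be large, $\mathcal X=[N]\times[R]$ and $\mathcal Y=\mathcal X\times\{0,1\}$. Put $J=\min(N,\lceil8k/p\rceil)$ and $\pi=\min(1,k/m)$.

Declare every $i\le J$ *active*, and every $i>J$ active independently with probability $\pi$. Give each active index an independent uniform block $\gamma(i)\in[b]$. Set $\gamma(i)=0$ for the other indices. For $\theta\in\{0,1\}^b$, with $\theta_0=0$, define
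$$f_\theta(i,s)=(i,s,\theta_{\gamma(i)}).$$
Choose the true $\theta$ uniformly. Put base weight $w_i$ on $(i,s_i)$, where the $s_i$ are independent and uniform in $[R]$. The learner may depend on $\gamma$.

Let $B_i$ indicate that $(i,s_i)$ survives, and let $\mu_i$ be its mass under $\mu$. The $B_i$ are iid Bernoulli($p$). The vector $B$ and the sequence $I$ of sampled indices are jointly independent of $(\gamma,\theta,s)$.

**A likely event.** Let $M=\sum_{i\le J}B_i$, so that $\mathbb EM\le9k$. Let $\mathcal G$ be the event that $1\le M\le36k$ and that either $M\ge k$ or $J=N$.

If $J<N$, then $\mathbb EM\ge8k$, and the inequalities of Markov and Chebyshev give $\Pr[\mathcal G]\ge1/2$. If $J=N$, then $\mathbb E[M\mid M\ge1]\le1+9k$, and Markov's inequality applies again. In both cases, $\mathcal G$ has probability at least $1/2$ given a nonempty language. On $\mathcal G$,
$$\tau_{[k]}\le\sum_{i\le J}\mu_i\le36\,\tau_{[k]}.\tag{7}$$

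**One text.** Fix $B\in\mathcal G$, $I$, $\gamma$, and an active survivor $i$. Let $n_i$ be the number of other distinct sampled indices in its block. Reveal to the learner $B$, the positions $s_{i'}$ of $i$ and of all sampled indices, and all bits of $\theta$ except $\theta_{\gamma(i)}$.

For each remaining index, the $2R$ prior bits are independent Bernoulli($p$), apart from one bit at a hidden position that is uniform among $R$. Their $\chi^2$-divergence from the product law is at most $1/(pqR)$. Replacing all these bits by independent Bernoulli($p$) bits therefore costs at most $\zeta=N/\sqrt{pqR}$ in total variation.

After this replacement, only $1+n_i$ independent pairs of bits depend on $\theta_{\gamma(i)}$. Each pair has law $\mathrm{Ber}(p_1)\otimes\mathrm{Ber}(p)$ under one value and the reversed law under the other. The Hellinger affinity of one pair is $a=\big(\sqrt{pp_1}+\sqrt{q(1-p_1)}\big)^2$, and
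$$1-a=\big(\sqrt{qp_1}-\sqrt{p(1-p_1)}\big)^2\le\frac{(\alpha q)^2}{qp_1}=\frac1K.$$
By (1), $1/K\le0.99$, so $a\ge e^{-5/K}$.

Le Cam's inequality states that a test between two equally likely laws errs with probability at least one quarter of their squared affinity [T]. A correct translation of $(i,s_i)$ identifies $\theta_{\gamma(i)}$. This text is therefore mistranslated with probability at least $\frac14e^{-10(1+n_i)/K}-\zeta$.

Now average over the other values of $\gamma$. We have $\mathbb En_i\le(M+m\pi)/b\le37k/b\le74K$. By Jensen's inequality, for large $R$ the mistranslation probability is at least $c_1:=e^{-750}/8$.

**All texts.** Condition only on $B\in\mathcal G$, and put $\varepsilon=\max(\tau_{[k]},\pi)$. Let $U$ be the $\mu$-mass of the active indices, and let $V\le U$ be the mass of those that are mistranslated. By (7),
$$\varepsilon\le\mathbb EU\le37\varepsilon,\qquad\mathrm{Var}(U)\le\pi\max_i\mu_i\le\varepsilon^2.$$
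So $\mathbb EV\ge c_1\varepsilon$ and $\mathbb EV^2\le1370\,\varepsilon^2$. The Paley–Zygmund inequality gives
$$\Pr[V\ge c_1\varepsilon/2]\ge c_1^2/5480.$$

Average over $B$, given a nonempty language. The resulting bound holds however a learner is assigned to each $\gamma$, so some fixed $\gamma$ defeats every learner. For that family and any learner, fixing the worst $(\theta,s)$ proves the theorem. ∎

### C.2 Proof of Proposition 3.6

Let $M$ be a large integer, $j=\lfloor M^2/100\rfloor$ and $N=5jM$. Take $\mathcal X=[j]\times[R]$, $P=[j]\times\{0,1\}$ and $\mathcal Y=P\sqcup\mathcal X$. The two translators are $g_\theta(i,s)=(i,\theta)\in P$, for $\theta\in\{0,1\}$.

Let $n_1,\dots,n_j$ be independent, each a sum of three independent geometric variables on $\{0,1,\dots\}$ with mean $2M$. Condition on the event $\mathcal E$ that $\max_in_i<R$ and $5jM\le\sum_in_i\le7jM$. For $R$ large enough, $\Pr[\mathcal E]=1-o(1)$ as $M\to\infty$.

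Choose $\theta$ uniformly, and choose $n_i+1$ distinct random texts in each row $i$. One of these, chosen at random, has meaning $(i,\theta)$. Each other text $x$ has the inexpressible meaning $x$. Let $w$ be uniform on the chosen texts.

Row $i$ has $C_i=V_i+S_{(i,\theta)}$ survivors, where $V_i\sim\mathrm{Bin}(n_i,1/2)$. Given these counts, the surviving positions are uniform. Thus $(Q,C)$ contains all the information about $\theta$.

Without the conditioning on $\mathcal E$, each $V_i$ is a sum of three geometric variables with mean $M$. With $z=M/(M+1)$,
$$\Pr[V_i=v]=\binom{v+2}2(1-z)^3z^v,\qquad\mathbb E\frac1{(V_i+1)(V_i+2)}=\frac{(1-z)^2}2.$$
The likelihood ratio of $V_i+1$ to $V_i$ at $v$ is $v/((v+2)z)$. Hence
$$\chi^2(V_i+1\,\|\,V_i)=z^{-2}\,\mathbb E\Big(1-z-\frac2{V_i+2}\Big)^2\le\frac{3(1-z)^2}{z^2}=\frac3{M^2}.$$
For either $\theta$, the KL divergence of $(Q,C)$ from $(Q,V)$ is therefore at most $0.03$. By Pinsker's inequality, the two hypotheses are within total variation $1/4$ of each other. Restoring the conditioning, every learner picks $g_{1-\theta}$ with probability at least $3/8-o(1)$.

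The translator $g_{1-\theta}$ is never correct. With probability $1-o(1)$, at least $j/4$ expressible texts survive, in which case $g_\theta$ has accuracy at least $1/(32M)$. For large $M$, the expected excess error is thus at least $1/(96M)=\Omega(N^{-1/3})$. Some fixed instance attains this average. ∎

## D Related Work

**Unsupervised translation.** The framework, both original models, and the questions addressed here are due to [GGKP]. Their Theorem 3.5 is a lower bound for uniform common nonsense, and Theorem 3.4 follows its idea of hiding independent bits in blocks of texts. They also propose an objective for lossy translation, without an error bound. Theories of unsupervised speech recognition [WHY, YBSN] rely on matched source and target distributions, which are not available here.

**Graph alignment.** Recovery thresholds for correlated random graphs and subgraphs appear in [WXY, HSY, SCW]. These results concern injective node maps between fully observed graphs, and can be finer than (2) in that special case. We do not claim to improve them.

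**Techniques.** Selection by pairwise tests goes back to Le Cam and Birgé [B]. Lemma A.1 adapts Chatterjee's approach to concentration [C], and its use in Lemma A.2(a) resembles the analysis of self-bounding functions [BLM]. The random bipartition in Lemma A.2(b) is a standard decoupling device [V].

## E Future Work

1. Our learners enumerate $\Theta$. We have not addressed computational efficiency.
2. Theorem 3.4 excludes $\alpha q>0.99$, where one plausible translation can carry many bits of evidence. It is also a worst-case statement over families, and particular families may admit better rates.
3. Theorem 3.5 assumes independent nonsense and holds in expectation. A high-probability version for dependent nonsense remains open.
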